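# Maximum bias of convex depth medians of higher order

Claude

*Autonomous unpublished manuscript*

**Summary:** The weighted $L^2$-depth averages a loss over single observations. We determine how much robustness is gained by averaging over $r$-tuples instead. We consider kernels that are convex in the location, invariant under rigid motions and of at most exponential growth. The model is the standard normal in $\mathbb R^d$ with a fixed fraction $\epsilon<1/2$ of contamination. For $r=1$ and $r=2$, the smallest maximum bias of the induced median is of order $\sqrt d$. An explicit kernel with $r=3$, tuned to $\epsilon$, lowers it to $O(d^{1/4})$, and does so at every distribution whose covariance matrix is at most the identity. Up to a logarithmic factor, no fixed order does better: for $d\ge44r^6$, the maximum bias is at least $\epsilon d^{1/4}/(512r^3\log(d/\epsilon))$. This lower bound also holds for the roots of every orthogonally equivariant estimating equation of order $r$ and at most exponential growth, with no continuity or monotonicity assumed. Within these classes, a dimension-free bias therefore requires an order that grows polynomially with $d$.

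**Keywords:** Breakdown point, convexity, depth function, estimating equation, maximum bias, median, $U$-statistic. JEL C13, C14.

## 1. Introduction

The halfspace and projection medians have a contamination bias that does not grow with the dimension $d$ at the normal model (Chen and Tyler, 2002; Zuo, Cui and Young, 2004), but they are hard to compute. Zuo (2004) studied the weighted $L^p$-depth as a computable alternative. For suitable weights its median has the highest breakdown point and high efficiency. However, his calculation for the spatial median gives a gross error sensitivity of order $\sqrt d$.

The weighted $L^p$-depth is the first member of the family that Zuo and Serfling (2000) call Type B depths, in which a loss is averaged over $r$-tuples of observations. Their medians are minimizers of $U$-statistics (see Bose, 1998). They include the multivariate Hodges–Lehmann estimators of Chaudhuri (1992) and the simplicial volume medians of Oja (1983) and Paindaveine (2022). If the loss is convex in the location and $r$ is fixed, the sample median solves a convex problem with polynomially many terms.

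This raises a question. Can such a depth remove the dependence of the bias on the dimension, and if it cannot, how much of it can be removed?

The available lower bounds do not answer it. He and Simpson (1993) showed that locally linear estimators have a contamination sensitivity of order at least $\sqrt d$, but this concerns infinitesimal contamination. The bounds of Lai, Rao and Vempala (2016), Prasad, Balakrishnan and Ravikumar (2019) and Mathieu (2022) concern the spatial median and radial M-estimators, for which $r=1$. On the positive side, the spectral algorithms of Lai *et al.* (2016) and Diakonikolas *et al.* (2019) remove the polynomial dependence on $d$ by iteration. They do not maximize a depth of bounded order.

We answer the question, up to a logarithmic factor, for convex kernels that are invariant under rigid motions and grow at most exponentially. Pairs give no improvement in order over single observations. Triples lower the maximum bias from $\sqrt d$ to $d^{1/4}$. After that, no fixed order gains more than a logarithmic factor. The last statement is our main result. It is proved for all orthogonally equivariant estimating equations with the same growth, and it needs no assumption on the conditioning of the equation.

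Section 2 defines the depths, the equations and their maximum bias. Section 3 states the results, and Section 4 discusses their scope. The longer proofs are in the Appendix.

## 2. Depths and estimating equations of order $r$

Throughout, $\|\cdot\|$ is the Euclidean norm, $\gamma_\mu$ is the distribution $N(\mu,I_{d\times d})$, and $\delta_x$ is the point mass at $x$. We put $S(x)=x/\|x\|$, with $S(0)=0$. A function $f$ on $(\mathbb R^d)^r$ has *at most exponential growth* if $\|f(x)\|\le C\exp(C\sum_i\|x_i\|)$ for some $C$. Both $f$ and $C$ may depend on $d$ and on the contamination level in any way.

**2.1. Kernels and scores.**

**Definition 1** A *convex kernel of order $r$* is a Borel function $h:(\mathbb R^d)^r\to[0,\infty)$ of at most exponential growth with two properties:

1. $h(Ax_1,\dots,Ax_r)=h(x_1,\dots,x_r)$ for every orthogonal $A$;
2. $\theta\mapsto h(x_1-\theta,\dots,x_r-\theta)$ is convex for every $x_1,\dots,x_r$.

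The depth of $\theta$ is $1/(1+L(\theta;P))$, where
$$L(\theta;P)=\int h(x_1-\theta,\dots,x_r-\theta)\,dP(x_1)\cdots dP(x_r). \tag{1}$$
A *median* is a minimizer of $L(\cdot;P)$.

**Example 1** The kernel $w(\|x_1\|)$ gives the weighted $L^2$-depth; it qualifies when $w\ge0$ is convex, non-decreasing and of at most exponential growth. The kernel $\|x_1+\dots+x_r\|$ gives a Hodges–Lehmann estimator. The $r$-dimensional volume of the simplex with vertices $0,x_1,\dots,x_r$ gives a simplicial volume median.

**Definition 2** A *score of order $r$* is a Borel function $\psi:(\mathbb R^d)^r\to\mathbb R^d$ of at most exponential growth such that $\psi(Ax_1,\dots,Ax_r)=A\psi(x_1,\dots,x_r)$ for every orthogonal $A$. A *root* is a solution $\theta$ of
$$\int\psi(x_1-\theta,\dots,x_r-\theta)\,dP(x_1)\cdots dP(x_r)=0. \tag{2}$$

A score need not be continuous, bounded or a gradient. Kernels and scores may be symmetrized in their arguments without changing (1) or (2). Adding dummy arguments shows that order $r$ includes all lower orders.

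Every convex kernel yields a score. Let $\psi(x)$ be the subgradient of least norm of $\theta\mapsto h(x_1-\theta,\dots,x_r-\theta)$ at $0$. It is equivariant because it is unique. It is Borel because it is the pointwise limit of the gradients of the Moreau envelopes. Its norm is at most $\max_{\|\theta\|=1}h(x_1-\theta,\dots,x_r-\theta)$, so it has at most exponential growth. Integrating the subgradient inequality shows that
$$\text{every root of this score is a median of }h. \tag{3}$$

**2.2. Maximum bias.** Fix $0<\epsilon<1/2$ and put $\eta=\epsilon/(1-\epsilon)$. Following Huber (1964), let $\mathcal N_\epsilon(F)$ be the set of distributions $(1-\epsilon)F+\epsilon Q$. For general kernels and scores we require $Q$ to have all exponential moments, so that (1) and (2) exist at the normal model.

The *maximum bias* $B(h,\epsilon)$ is the supremum of $\|\theta-\mu\|$ over all $P\in\mathcal N_\epsilon(\gamma_\mu)$ and all medians $\theta$ of $P$. It is infinite if some such $P$ has no median. We define $B(\psi,\epsilon)$ in the same way, using all roots. Neither quantity depends on $\mu$.

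## 3. Robustness of the induced medians

**3.1. Orders one and two.** The first result extends the known behaviour of radial M-estimators to every convex kernel of order two.

**Proposition 1** *Let $d\ge4$. Every score of order one has $B(\psi,\epsilon)\ge\eta\sqrt{d-3}$. Every convex kernel of order one or two has*
$$B(h,\epsilon)\ge\eta^2\sqrt{(d-3)/2}.$$
*The kernel $\sqrt{d+\|x\|^2}$ and its gradient have maximum bias at most $\sqrt{2d}/(1-2\epsilon)$.*

Pairs do not help because a symmetric convex kernel of two points always pulls toward their midpoint. A pair made of a good point and an outlier therefore cannot resist the outlier.

**3.2. A median of order three.** With three points, two can supply a direction along which the third is examined. Put
$$\sigma(x)=\frac{x}{\sqrt{d+\|x\|^2}},\qquad \phi(t)=\max\{-1,\min\{1,t\}\},\qquad H(t)=\int_0^t\phi(v)\,dv .$$
For $\alpha>0$, define a convex kernel of order three and a score of order two by
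$$h_\alpha(x_1,x_2,x_3)=\sqrt{d+\|x_1\|^2}+\alpha H\big(\langle x_1,S(x_2-x_3)\rangle\big), \tag{4}$$
$$\psi_\alpha(x_1,x_2)=\sigma(x_1)\big[1+\alpha\phi(\langle\sigma(x_1),x_2\rangle)\big]. \tag{5}$$
The kernel (4) is Lipschitz in the location and the score (5) is bounded. Both estimators are thus defined for every $P$, once $L(\theta;P)$ is replaced by the integral of the increments from $0$ to $\theta$.

**Theorem 1** *Let $\alpha\ge4/(1-2\epsilon)$. There is a constant $C=C(\alpha,\epsilon)$ such that the following holds for all $d$. Let $F$ have mean $\mu$ and covariance matrix at most $I_{d\times d}$, let $Q$ be arbitrary, and put $P=(1-\epsilon)F+\epsilon Q$. Then $h_\alpha$ has a unique median, $\psi_\alpha$ has at least one root, and the median and all the roots lie within $Cd^{1/4}$ of $\mu$.*

The first term of (4) gives a weighted $L^2$-median. Outliers can drag this median along a direction $u$ only if they are aligned with $u$. In that case the directions $S(x_2-x_3)$ through an outlier and a good point are also aligned with $u$, and the second term pulls the median back.

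The principle that influential outliers reveal their own direction is that of Lai *et al.* (2016) and Diakonikolas *et al.* (2019). Directions through pairs of observations are used in projection pursuit, for instance by Hubert, Rousseeuw and Vanden Branden (2005). Here both ideas are built into a single convex objective.

The new median keeps the classical properties of the spatial median. Its sample version minimizes (1) at the empirical distribution, which is a sum of $n^3$ differentiable convex terms.

**Proposition 2** *Fix $\alpha>0$.*

1. *The sample median of $h_\alpha$ has replacement breakdown point $\lfloor(n+1)/2\rfloor/n$ at every sample.*
2. *Its influence function at $\gamma_0$ is $IF(x)=c^{-1}b(\|x\|)S(x)$, where*
$$b(t)=\frac{t}{\sqrt{d+t^2}}+\alpha E[\xi\phi(t\xi)],\qquad c=\frac{E[\|X\|\,b(\|X\|)]}{d}.$$
*Here $X\sim\gamma_0$ and $\xi$ is a coordinate of a uniform point on the unit sphere. The influence function is bounded, and the efficiency $d/E\|IF(X)\|^2$ tends to one as $d\to\infty$.*

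The gross error sensitivity is still of order $\sqrt d$. The improvement in Theorem 1 is thus invisible to the influence function.

**3.3. Arbitrary order.** One might expect each further observation in the kernel to lower the exponent again. Our main result shows that this does not happen.

**Theorem 2** *Let $0<\epsilon<1/2$, $r\ge1$ and $d\ge44r^6$, and put*
$$s=\frac{\epsilon\,d^{1/4}}{512\,r^3\log(d/\epsilon)}. \tag{6}$$
*Every score $\psi$ of order $r$ has $B(\psi,\epsilon)\ge s$. Consequently, by (3), every convex kernel $h$ of order $r$ has $B(h,\epsilon)\ge s$.*

The proof begins by matching moments in a hidden subspace, an idea used by Diakonikolas, Kane and Stewart (2017) for statistical query lower bounds. This makes the left side of (2) almost independent of the true center, relative to the size of $\psi$.

That alone proves nothing here. Equation (2) is solved exactly, and a score can amplify an arbitrarily small signal. We therefore add point masses to the contamination. A topological argument then forces the left side of (2) to be almost zero for all these contaminations. By polarization and polynomial extrapolation, $\psi$ is everywhere small relative to its own supremum, and so it vanishes.

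For fixed $\epsilon$, the results are collected in Table 1.

| Order | Convex kernels | Scores |
|---|---|---|
| $r=1$ | $\sqrt d$ | $\sqrt d$ |
| $r=2$ | $\sqrt d$ | $d^{1/4}$ |
| any fixed $r\ge3$ | $d^{1/4}$ | $d^{1/4}$ |

Table 1. Order of the smallest maximum bias at the normal model. The entries $\sqrt d$ are sharp up to constants, and the entries $d^{1/4}$ up to a factor $\log d$.

**Corollary 1** *Fix $\epsilon$. If a sequence of convex kernels or scores has maximum bias bounded in $d$, then its order is at least $c\,d^{1/12}/(\log d)^{1/3}$ for some $c>0$ and all large $d$. Conversely, for $\epsilon<1/5$ there are convex kernels of order $O(d)$ with maximum bias $O(1)$.*

**Proof** Either $44r^6>d$ or Theorem 2 applies. This gives the first assertion.

For the second, let $T(x_1,\dots,x_r)$ be the centroid of the set of points of maximal halfspace depth, and take $h=\|T\|$. We use the following consequence of Theorem 2.1 of Chen, Gao and Ren (2018). There are absolute constants $C_0$ and $\varrho$ such that, for $\epsilon<1/5$ and $r\ge C_0d$, we have $\|T-\mu\|\le\varrho$ with probability at least $3/4$ under every $P\in\mathcal N_\epsilon(\gamma_\mu)$. Hence
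$$L(\theta;P)-L(\mu;P)\ge\tfrac34(\|\theta-\mu\|-2\varrho)-\tfrac14\|\theta-\mu\|,$$
which is positive for $\|\theta-\mu\|>3\varrho$. ∎

## 4. Concluding remarks

The $\sqrt d$ bias of the spatial median is not the price of convexity, since a convex depth of order three has bias $O(d^{1/4})$. The remaining factor $d^{1/4}$, up to a logarithm, is the price of bounded order within the classes of Section 2. It is not a computational barrier, because iterative polynomial-time procedures avoid it.

The kernel (4) presumes a known upper bound on the scale. Theorem 2 allows the kernel to use the exact scale and the exact value of $\epsilon$.

Theorem 2 has three limitations. It uses orthogonal equivariance, so it does not cover kernels built from the $L^p$-norm with $p\ne2$. For a smooth non-convex kernel whose gradient is a score, it produces a distant stationary point but says nothing about the global minimizer. It also does not cover equations solved jointly with a nuisance parameter such as a scatter matrix.

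Two quantitative questions remain open. We do not know whether the logarithm in (6) is needed. Nor do we know the exact power of $d$, between $1/12$ and $1$, that the order must reach for the bias to be bounded.

## Appendix

**Proof (of Proposition 1)** Let $u$ be a unit vector, $s\ge0$, $X\sim\gamma_0$ and $Y=su+X$. We first show that for every Borel function $b$ with $|b|\le\Lambda$,
$$\big|E[b(\|Y\|)\langle S(Y),u\rangle]\big|\le\Lambda s/\sqrt{d-3}. \tag{7}$$
Given $\|Y\|$, the direction $S(Y)$ has density proportional to $\exp(s\|Y\|\langle S(Y),u\rangle)$. So $\langle S(Y),u\rangle$ has nonnegative conditional mean, and the left side of (7) is at most $\Lambda E\langle S(Y),u\rangle$. This last expectation vanishes at $s=0$. If $X_\perp$ is the part of $X$ orthogonal to $u$, its derivative in $s$ is
$$E\big[\|X_\perp\|^2/\|Y\|^3\big]\le E\|X_\perp\|^{-1}\le(d-3)^{-1/2}.$$
This proves (7).

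*Scores of order one.* Equivariance gives $\psi(x)=b(\|x\|)S(x)$. Let $\Lambda=\sup_{t>0}|b(t)|\in[0,\infty]$. If $\Lambda=0$, every point is a root. Otherwise take $s<\eta\sqrt{d-3}$. Then $\int\psi\,d\gamma_{su}=\lambda u$ with $|\lambda|<\eta\Lambda$, by (7) if $\Lambda$ is finite and trivially if not.

Choose $t>0$ with $|b(t)|>|\lambda|/\eta$. A suitable mixture $Q$ of $\delta_{tu}$ and $\delta_{-tu}$ has $\int\psi\,dQ=-\lambda u/\eta$. Thus $0$ is a root at $(1-\epsilon)\gamma_{su}+\epsilon Q$, and $B(\psi,\epsilon)\ge s$.

*Kernels of order two.* Take $h$ symmetric. Two independent standard normal vectors can be written as $Z\pm D$, with $Z$ and $D$ independent $N(0,I/2)$. The function $y\mapsto Eh(y+D,y-D)$ is convex and radial. It therefore equals $\rho(\|y\|)$ for a convex non-decreasing $\rho$. Let $\Lambda=\sup\rho'$ and
$$k(s)=L(su;\gamma_0)=E\rho(\|su+Z\|).$$
If $\Lambda=0$, every point is a median of $\gamma_0$. So let $\Lambda>0$.

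By (7), $k'(s)\le\Lambda s\sqrt{2/(d-3)}$ for $s>0$. By Jensen's inequality $k\ge\rho$, so $\lim_{s\to\infty}k'(s)\ge\Lambda$. For $P=(1-\epsilon)\gamma_0+\epsilon\gamma_{Ru}$ we have
$$L(su;P)=(1-\epsilon)^2k(s)+\epsilon^2k(R-s)+2\epsilon(1-\epsilon)\ell(s),$$
where $\ell$ is the mixed term. It is convex. The reflection $x\mapsto Ru-x$ exchanges $\gamma_0$ and $\gamma_{Ru}$, so $\ell(s)=\ell(R-s)$. Hence $\ell'(s)\le0$ for $s\le R/2$.

Fix $0<s<\eta^2\sqrt{(d-3)/2}$ and take $R$ large. Then the derivative of $L(su;P)$ at $s$ is negative. The set of medians is convex and invariant under orthogonal maps fixing $u$. If it is nonempty, it therefore contains a point $s'u$, and necessarily $s'>s$.

*Upper bound.* For the kernel $\sqrt{d+\|x\|^2}$, medians and roots coincide. For $P\in\mathcal N_\epsilon(\gamma_0)$,
$$L(\theta;P)-L(0;P)\ge(1-\epsilon)(\|\theta\|-\sqrt{2d})-\epsilon\|\theta\|.$$
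This is positive for $\|\theta\|>\sqrt{2d}/(1-2\epsilon)$. ∎

**Proof (of Theorem 1)** Let $\mu=0$ and $X\sim F$, and let $Y,Y_1,Y_2,Y_3$ be independent with distribution $P$. The gradient of $L$ for (4), and the negative of the left side of (2) for (5), both have the form
$$g(\theta)=E\sigma(\theta-Y)+\alpha E\big[v\,\phi(\langle v,\theta-Y\rangle)\big].$$
Here $v=S(Y_2-Y_3)$ in the first case and $v=\sigma(\theta-Y_1)$ in the second. In both cases $\|v\|\le1$, $v$ is independent of $Y$, and $g$ is continuous.

It suffices to show that $\langle g(su),u\rangle>0$ for all unit vectors $u$ and all $s\ge Cd^{1/4}$. Then $g$ has a zero by Brouwer's theorem, and all its zeros lie in the ball of radius $Cd^{1/4}$. The median is unique because the first term of (4) is strictly convex in the location.

Put $\kappa=1/2-\epsilon$, $t=1+\sqrt{2/\kappa}$ and $\tau=t/s$. By assumption, $\alpha\kappa\ge2$.

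*The second term of $g$.* Fix $v$ with $\|v\|\le1$ and put $a=\langle v,u\rangle$. If $a\ge\tau$, Chebyshev's inequality gives
$$E\phi(sa-\langle v,X\rangle)\ge1-2/(t-1)^2=1-\kappa .$$
Hence $E\phi(\langle v,su-Y\rangle)\ge(1-\epsilon)(1-\kappa)-\epsilon\ge\kappa$. The case $a\le-\tau$ is symmetric. If $|a|<\tau$, we use $|\phi|\le1$. In all cases,
$$a\,E\phi(\langle v,su-Y\rangle)\ge\kappa(|a|-\tau)_+-\tau. \tag{8}$$

*The good part of the first term.* Let $J(s)=E\langle\sigma(su-X),u\rangle$. Jensen's inequality, together with $E\|X\|^2\le d$ and $E|\langle X,u\rangle|\le1$, gives
$$J(s)\ge\frac{s}{\sqrt{2d+s^2}}-\frac1{\sqrt d}. \tag{9}$$

*The score (5).* Let $A=\int|\langle\sigma(su-x),u\rangle|\,dQ(x)$. The outliers contribute at least $-\epsilon A$ to the first term of $\langle g(su),u\rangle$. In (8) we keep the positive part only when $Y_1$ comes from $Q$. This gives
$$\langle g(su),u\rangle\ge(1-\epsilon)J(s)-\epsilon A+\alpha[\kappa\epsilon(A-\tau)-\tau]\ge(1-\epsilon)J(s)-2\alpha\tau .$$

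*The kernel (4).* Now let $A=\int|\langle\sigma(x),u\rangle|\,dQ(x)$. The quantity $\langle\sigma(su-x),u\rangle$ is increasing in $s$, so it is at least $-|\langle\sigma(x),u\rangle|$. The outliers thus again contribute at least $-\epsilon A$. Moreover, for each $x$,
$$E|\langle S(x-X),u\rangle|\ge E\frac{|\langle x,u\rangle|}{\sqrt{d+\|x-X\|^2}}-\frac1{\sqrt d}\ge\frac{|\langle\sigma(x),u\rangle|}{\sqrt2}-\frac1{\sqrt d}.$$
In (8) we keep the positive part only when exactly one of $Y_2,Y_3$ comes from $Q$. Since $\sqrt2\,\alpha\kappa(1-\epsilon)\ge1$,
$$\begin{aligned}
\langle g(su),u\rangle&\ge(1-\epsilon)J(s)-\epsilon A+\alpha\Big[2\kappa\epsilon(1-\epsilon)\Big(\frac A{\sqrt2}-\frac1{\sqrt d}-\tau\Big)-\tau\Big]\\
&\ge(1-\epsilon)J(s)-\frac\alpha{\sqrt d}-2\alpha\tau .
\end{aligned}$$

*Conclusion.* By (9), in both cases
$$\langle g(su),u\rangle\ge\frac{s}{2\sqrt{2d+s^2}}-\frac{2\alpha}{\sqrt d}-\frac{2\alpha t}{s}.$$
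The right side increases with $s$. It is positive at $s=3\sqrt{\alpha t}\,d^{1/4}$ for all $d\ge d_0(\alpha,\epsilon)$.

For $d<d_0$, note that $J$ is the derivative of the convex function $s\mapsto E\sqrt{d+\|su-X\|^2}$. Hence $J(s)\ge1-\sqrt{2d}/s$. By (8),
$$\langle g(su),u\rangle\ge(1-\epsilon)J(s)-\epsilon-\alpha\tau,$$
which is positive for $s>(\sqrt{2d}+\alpha t)/(1-2\epsilon)$. Enlarging $C$ covers these finitely many dimensions. ∎

**Proof (of Proposition 2)** (1) Let the original points have norm at most $\varrho$, and replace a fraction $\beta<1/2$ of them. The two functions in (4) are $1$-Lipschitz. They differ from the norm and from the absolute value by at most $\sqrt d$ and $1/2$, respectively.

From $0$ to $\theta$, the average of the first term therefore increases by at least $(1-2\beta)\|\theta\|-2\varrho-2\sqrt d$. For each fixed direction $v$, the average of the second increases by at least $\alpha[(1-2\beta)|\langle\theta,v\rangle|-2\varrho-1]$. So the median stays bounded. The matching upper bound holds for every translation equivariant estimator (Lopuhaä and Rousseeuw, 1991).

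(2) Under $(1-t)\gamma_0+t\delta_x$, the gradient of $L$ is $g_0(\theta)+tg_1(\theta)+O(t^2)$, uniformly in $\theta$, with $g_1$ continuous. Since $S(X_2-X_3)$ is uniform on the sphere when $X_2,X_3$ are independent standard normal vectors,
$$g_0(\theta)=E[b(\|\theta-X\|)S(\theta-X)].$$
Thus $g_0(0)=0$, and Gaussian integration by parts gives $Dg_0(0)=cI$.

At $\theta=0$, the terms of $g_1$ in which $x$ replaces $x_2$ or $x_3$ vanish, because $E\phi(\langle v,X\rangle)=0$. So $g_1(0)=-b(\|x\|)S(x)$. The median tends to $0$ as $t\to0$ by strict convexity, and the formula for $IF$ follows.

Finally, $0\le E[\xi\phi(t\xi)]\le d^{-1/2}$. So $b\le1+\alpha$, and $b(\|X\|)\to2^{-1/2}$ in probability as $d\to\infty$. The efficiency equals $(E[\|X\|b(\|X\|)])^2/(d\,E[b(\|X\|)^2])$, which tends to one. ∎

The proof of Theorem 2 uses two lemmas. The first moves a large atom without changing the low moments.

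**Lemma 1** *Let $m\ge1$ be an integer, $0<q<1$ and $s>0$. There are probability measures $\nu_a$, $|a|\le s$, on $[-R,R]$, where $R=16m^{5/4}s/q$, with the following properties:*

1. *$\nu_a\ge(1-q)\delta_a$;*
2. *the moments of $\nu_a$ up to order $2m$ do not depend on $a$;*
3. *$\nu_a$ is a finite sum of point masses whose positions and weights are continuous in $a$.*

**Proof** Let $\ell_k$, $|k|\le m$, be the Lagrange basis polynomials for the nodes $-m,\dots,m$. Let $|y|\le1/2$. For $k\ne0$,
$$|\ell_k(y)|=\frac{|y|}{|y-k|}\cdot\frac{\prod_{i=1}^m(i^2-y^2)}{(m+k)!\,(m-k)!}\le\frac{2|y|}{|k|}.$$
Also $0\le1-\ell_0(y)=1-\prod_{i=1}^m(1-y^2/i^2)\le2|y|$. Put
$$\Lambda=\sum_{|k|\le m}\frac1{\max(1,|k|)},\qquad c_k=\frac1{\Lambda\max(1,|k|)},\qquad \Delta=\frac{2\Lambda s}q .$$
Then $\Lambda\le3+2\log m\le8m^{1/4}$, so $m\Delta\le R$. For $|a|\le s$ we have $|\ell_k(a/\Delta)-\ell_k(0)|\le qc_k$. Hence
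$$\nu_a=(1-q)\delta_a+\sum_{|k|\le m}\big[qc_k-(1-q)(\ell_k(a/\Delta)-\ell_k(0))\big]\delta_{k\Delta}$$
has nonnegative weights. For a polynomial $p$ of degree at most $2m$, interpolation gives
$$\int p\,d\nu_a=(1-q)p(0)+q\sum_kc_kp(k\Delta).$$
This does not depend on $a$, and it equals one for $p=1$. ∎

The second lemma says that an equivariant function sees a shift of Gaussian observations almost only through a polynomial of low degree.

**Lemma 2** *Let $\mathcal Y\subset\mathbb R^d$ be a subspace of dimension at most $d/2$, and let $\mathcal O$ be the group of orthogonal maps fixing $\mathcal Y$ pointwise. Let $\chi:(\mathbb R^d)^b\to\mathbb R^d$ be equivariant under $\mathcal O$. Suppose $K^2=E\|\chi(G)\|^2<\infty$, where $G$ consists of $b$ independent standard normal vectors. For $t=(t_1,\dots,t_b)$ put $f(t)=E\chi(G+t)$ and $\|t\|^2=\sum_i\|t_i\|^2$.*

*Then for every integer $j\ge1$ there is a polynomial map $p$ of degree at most $j$ such that $\|f(t)-p(t)\|\le Ke^{-j}$ whenever*
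$$\|t\|\le\tfrac18(jd)^{1/4}\qquad\text{and}\qquad\|\Pi_{\mathcal Y}t_i\|^2\le d^{-1/2}\|t_i\|^2\ \text{ for all }i .$$
*Here $\Pi_{\mathcal Y}$ is the orthogonal projection onto $\mathcal Y$.*

**Proof** Expand $\exp(\langle G,t\rangle-\|t\|^2/2)=\sum_{n\ge0}H_n(G;t)$ in $L^2$, with $H_n$ a homogeneous polynomial of degree $n$ in $t$. These Hermite terms satisfy
$$E[H_n(G;t)H_n(G;t')]=\langle t,t'\rangle^n/n!.$$
Then $f=\sum_nf_n$, where $f_n(t)=E[\chi(G)H_n(G;t)]$. Equivariance gives $f_n(At)=Af_n(t)$ for $A\in\mathcal O$, where $A$ acts on each $t_i$.

Let $A$ and $A'$ be independent and Haar distributed on $\mathcal O$, and let $w$ be a unit vector. Then
$$\langle f_n(t),w\rangle=E\big\langle\chi(G),\,E_A[H_n(G;At)\,Aw]\big\rangle .$$
By the Cauchy–Schwarz inequality,
$$\langle f_n(t),w\rangle^2\le\frac{K^2}{n!}E\big[\langle Aw,A'w\rangle\langle At,A't\rangle^n\big]\le\frac{K^2}{n!}E|\langle t,At\rangle|^n. \tag{10}$$

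Each $\langle t_i,At_i\rangle$ is distributed as $\|\Pi_{\mathcal Y}t_i\|^2+\|t_i-\Pi_{\mathcal Y}t_i\|^2\xi$. Here $\xi$ is a coordinate of a uniform point on the unit sphere in dimension $D\ge d/2$, so $(E|\xi|^n)^{1/n}\le\sqrt{n/D}$. Minkowski's inequality gives
$$(E|\langle t,At\rangle|^n)^{1/n}\le\|t\|^2\big(d^{-1/2}+\sqrt{2n/d}\big)\le3\|t\|^2\sqrt{n/d}.$$
We insert this in (10) and use $n!\ge(n/e)^n$. For $n>j$,
$$\|f_n(t)\|^2\le K^2\Big(\frac{3e\|t\|^2}{\sqrt{nd}}\Big)^n\le K^2\Big(\frac{3e}{64}\Big)^n\le K^2e^{-2n}.$$
The lemma follows with $p=\sum_{n\le j}f_n$. ∎

**Proof (of Theorem 2)** Take $\psi$ symmetric in its arguments. For a finite positive measure $P$, write $\Psi(P)=\int\psi\,dP^{\otimes r}$. This is homogeneous of degree $r$ in $P$. If $B(\psi,\epsilon)<s$, then
$$\Psi(P)\ne0\quad\text{for all }P\in\mathcal N_\epsilon(\gamma_\mu)\text{ with }\|\mu\|=s. \tag{11}$$
We deduce from (11) that $\psi\equiv0$, which contradicts (11).

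Put
$$\omega(x)=\max\{1,\exp(\|x\|^2/8-d/4)\},\qquad M=\sup_{x_1,\dots,x_r}\frac{\|\psi(x_1,\dots,x_r)\|}{\prod_i\omega(x_i)} .$$
The growth condition makes $M$ finite. For $X\sim\gamma_0$ we have $E\omega(X)^2\le1+(2/e)^{d/2}\le2$.

Let $m=\lceil\frac32r\log(d/\epsilon)\rceil$ and $j=2m$. Note that $m\le2r\log(d/\epsilon)$.

*Step 1: the contaminations.* Let $N_0=\lceil r\sqrt d\rceil$ and $N_1=(r+1)N_0$. Then $rN_1\le4r^3\sqrt d\le d$. So we may regard $V\otimes\mathbb R^{N_1}$, with $V=\mathbb R^r$, as a subspace of $\mathbb R^d$. It consists of $N_1$ mutually orthogonal copies $V\otimes e_k$ of $V$.

Fix $z_1,\dots,z_r\in V$ and an integer $N$ with $N_0\le N\le N_1$. Put
$$U_i=\frac1N\sum_{k=1}^N\delta_{z_i\otimes e_k},\qquad a_i=\frac{\epsilon}{2r\,\omega(z_i)},\qquad W=V\otimes(e_1+\dots+e_N),$$
where $\omega(z_i)$ is the common value of the numbers $\omega(z_i\otimes e_k)$.

Consider the group generated by the permutations of the first $N$ copies and by the orthogonal maps of the orthogonal complement of their sum. Its space of fixed vectors is exactly $W$, which has dimension $r$.

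Choose orthonormal coordinates in $W$, and apply Lemma 1 with $q=\epsilon/(2r)$. For $\mu\in W$ with $\|\mu\|\le s$, let $\nu_\mu$ be the product measure on $W$ with factors $\nu_{\mu_1},\dots,\nu_{\mu_r}$. Then
$$\nu_\mu\ge(1-q)^r\delta_\mu\ge(1-\epsilon/2)\delta_\mu .$$
For $\beta\in\{0,1\}^r$ define
$$P_{\mu,\beta}=\gamma_0*\nu_\mu+\sum_{i=1}^r\beta_ia_iU_i .$$
This measure is invariant under the group above, so $\Psi(P_{\mu,\beta})\in W$. It has mass at most $1+\epsilon/2$, and it dominates $(1-\epsilon/2)\gamma_\mu$. After normalization it therefore belongs to $\mathcal N_\epsilon(\gamma_\mu)$. All these statements also hold for every convex combination of $P_{\mu,\beta}$ and $\gamma_\mu$.

*Step 2: the equation hardly depends on $\mu$.* We claim that
$$\|\Psi(P_{\mu,\beta})-\Psi(P_{0,\beta})\|\le2^{r+1}Me^{-j}. \tag{12}$$
Expand the $r$-fold product of $P_{\mu,\beta}$. Each term fixes $r-b$ arguments at atoms $y_1,\dots,y_{r-b}$ and draws the other $b$ from $\gamma_0*\nu_\mu$. Terms with $b=0$ do not depend on $\mu$.

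For $b\ge1$ we apply Lemma 2 to $\chi=\psi(y_1,\dots,y_{r-b},\cdot)$, with $\mathcal Y$ the span of these atoms. Here $K\le M2^{b/2}\prod_l\omega(y_l)$. We check the two conditions on $t$.

The atoms lie in at most $r$ of the $N$ copies. So every $t_i\in W$ satisfies
$$\|\Pi_{\mathcal Y}t_i\|^2\le(r/N)\|t_i\|^2\le d^{-1/2}\|t_i\|^2 .$$
Next, (6) gives $s\le\epsilon d^{1/4}/(256r^2m)$. Every $t$ in the support of $\nu_\mu^{\otimes b}$ thus satisfies
$$\|t\|\le rR=32r^2m^{5/4}s/\epsilon\le\tfrac18(jd)^{1/4}.$$

Polynomials of degree at most $j$ have the same integral under $\nu_\mu^{\otimes b}$ and $\nu_0^{\otimes b}$. Hence the term changes by at most $2Ke^{-j}$ when $\mu$ is replaced by $0$. Summing over the terms with their weights bounds the total change by
$$2Me^{-j}\Big(\sqrt2+\sum_ia_i\omega(z_i)\Big)^r\le2^{r+1}Me^{-j}.$$
This is (12).

*Step 3: the equation is almost zero.* Let $\mu$ range over the sphere of radius $s$ in $W$. By equivariance, $\Psi(\gamma_\mu)=\lambda\mu$ with $\lambda$ independent of $\mu$. By (11), $\lambda\ne0$.

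The map
$$(\mu,\tau)\mapsto\Psi\big((1-\tau)\gamma_\mu+\tau P_{\mu,\beta}\big),\qquad 0\le\tau\le1,$$
is continuous, by Lemma 1(3) and dominated convergence. By Step 1 and (11), it takes values in $W\setminus\{0\}$. So $\mu\mapsto\Psi(P_{\mu,\beta})$ is homotopic in $W\setminus\{0\}$ to $\mu\mapsto\lambda\mu$. By Brouwer's theorem, it is not homotopic there to a constant.

If $\|\Psi(P_{0,\beta})\|$ exceeded the right side of (12), the straight-line homotopy to the constant $\Psi(P_{0,\beta})$ would avoid $0$. Therefore
$$\|\Psi(P_{0,\beta})\|\le2^{r+1}Me^{-j}\qquad\text{for all }\beta\in\{0,1\}^r. \tag{13}$$

*Step 4: polarization.* Let $I_N=\int\psi\,dU_1\cdots dU_r$. The expression $\Psi(P_{0,\beta})$ is a polynomial of degree at most $r$ in $\beta$. Its mixed difference in all $r$ variables extracts the coefficient of $\beta_1\cdots\beta_r$:
$$\sum_{\beta\in\{0,1\}^r}(-1)^{r-\sum_i\beta_i}\,\Psi(P_{0,\beta})=r!\,a_1\cdots a_r\,I_N .$$
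By (13) and $r!\ge(r/e)^r$,
$$\|I_N\|\le2(8e/\epsilon)^r\,e^{-j}M\prod_i\omega(z_i)\qquad(N_0\le N\le N_1). \tag{14}$$

*Step 5: extrapolation to a single copy.* By equivariance, $\psi(x_1,\dots,x_r)$ lies in the span of $x_1,\dots,x_r$. Let $\Sigma:V\otimes\mathbb R^{N_1}\to V$ be the linear map with $\Sigma(v\otimes e_k)=v$. For $1\le N\le N_1$ put
$$p(N)=\sum_{k\in\{1,\dots,N\}^r}\Sigma\,\psi(z_1\otimes e_{k_1},\dots,z_r\otimes e_{k_r}).$$
The map $\Sigma$ is invariant under permutations of the copies. So each summand depends only on which of the indices $k_1,\dots,k_r$ coincide. A pattern with $l$ distinct indices occurs $N(N-1)\cdots(N-l+1)$ times. Hence $p$ is a polynomial in $N$ of degree at most $r$.

We have $\|p(1)\|=\|\psi(z_1\otimes e_1,\dots,z_r\otimes e_1)\|$. For $N\ge N_0$ we have $p(N)=N^r\Sigma I_N$, and so $\|p(N)\|\le d^{r+1/2}\|I_N\|$.

Interpolate $p$ at $N_0,2N_0,\dots,(r+1)N_0$ and evaluate it at $1$. The $i$th Lagrange coefficient has absolute value at most $\binom{r+1}{i}$, and these bounds sum to at most $2^{r+1}$. By (14),
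$$\|\psi(z_1\otimes e_1,\dots,z_r\otimes e_1)\|\le4\sqrt d\,(16ed/\epsilon)^r\,e^{-j}M\prod_i\omega(z_i).$$

Any $r$ points of $\mathbb R^d$ can be carried into $V\otimes e_1$ by an orthogonal map. Taking the supremum therefore gives
$$M\le4\sqrt d\,(16ed/\epsilon)^r\,e^{-j}M .$$
Since $d\ge44$, we have $4\sqrt d\,(16ed/\epsilon)^r<(d/\epsilon)^{3r}\le e^j$. Hence $M=0$, which is the required contradiction. ∎
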